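# REFLECTIONS OF GAUSSIAN PRIORS IN BAYESIAN INVERSE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the bases on which a Gaussian prior for a linear inverse problem remains consistent after an arbitrary reflection. They are the bases whose asymptotic angle with the singular basis of the operator is less than $\pi/2$. The same condition is necessary and sufficient for the contraction rates of the diagonal model to survive all reflections, or all small rotations. It does not depend on the smoothness of the prior, and it is the same for mildly and severely ill-posed problems. When it fails, a generic reflection makes the posterior inconsistent. We also show that the bases at angle zero form a maximal group of consistent bases.

## 1. Introduction

Consider the recovery of an element $u$ of a Hilbert space $\mathcal H_1$ from the observation

$$y=Gu+\frac1{\sqrt n}Z,\tag{1}$$

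where $G:\mathcal H_1\to\mathcal H_2$ is linear, compact and injective, and $Z$ is white noise on $\mathcal H_2$. A centred Gaussian prior for $u$ is specified by a sequence of variances and an orthonormal basis $\phi$. If $\phi$ is the eigenbasis $e$ of $G^TG$, the model is diagonal, and the contraction rate of the posterior $\mu_n^y$ as $n\to\infty$ is known [4, 9]. For other bases, several sufficient conditions for the same rate are available.

Madhuresh, Vadlamani and Apte [11] look at such bases collectively. They write $\phi=Te$ with $T$ orthogonal, impose a trace class condition and a growth condition on $T$, and study the resulting family as a group. Their basic example is the reflection in a hyperplane with a sufficiently regular normal. This suggests two questions. Can a single reflection ruin a basis that works, and if so, which bases are immune? And how large can a group of such bases be?

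Both answers are given by one angle $\Theta(\phi,e)\in[0,\pi/2]$, which depends only on the two ordered bases. If $\Theta<\pi/2$, then $\phi$ and all its mirror images are consistent and attain the diagonal rates. If $\Theta=\pi/2$, then a generic mirror image is inconsistent and loses the rates, even when $\phi$ itself works. The operators $T$ with $\Theta(Te,e)=0$ form a group, and every larger group produces an inconsistent basis.

In Section 2 we define the angle, discuss earlier work and prove the main result, Theorem 2.3. In Section 3 we prove the result on groups and then treat reflections, wavelets, polynomials and exponentials.

## 2. Consistency and contraction rates

### 2.1. Basic setup

The Hilbert spaces are real, separable and infinite dimensional. A *basis* is an ordered orthonormal basis of $\mathcal H_1$. Let $G^TGe_k=\rho_k^2e_k$ with $\rho_1\ge\rho_2\ge\dots>0$. The model is *mildly ill-posed* if $\rho_k\asymp k^{-\alpha}$, and *severely ill-posed* if $\log(1/\rho_k)\asymp k^\beta$ for large $k$, where $\alpha,\beta>0$.

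Fix $\delta>0$, put $s=\delta+\frac12$, and fix a nonincreasing sequence $\lambda_k\asymp k^{-s}$. The prior on the basis $\phi$ is $N(0,\mathcal C_\phi)$, where $\mathcal C_\phi\phi_k=\lambda_k^2\phi_k$. Only the basis will vary. As in [11, 14], the smoothness of the truth is measured in the basis of the prior, through the spaces $H^\gamma_\phi$ with norms

$$\|u\|_{\gamma,\phi}^2=\sum_kk^{2\gamma}\langle u,\phi_k\rangle^2 .$$

We write $V_k=\operatorname{span}\{\phi_1,\dots,\phi_k\}$ and $E_k=\operatorname{span}\{e_1,\dots,e_k\}$, with orthogonal projections $P_k$ and $Q_k$. For $v\ne0$, the reflection with normal $v$ is

$$R_vx=x-2\langle v,x\rangle v/\|v\|^2 .$$

### 2.2. Contraction rates in a general basis

Let $n_0$ be the least integer with $n_0\lambda_1^2\rho_1^2\ge1$, and for $n\ge n_0$ put

$$N_n=\max\{k:n\lambda_k^2\rho_k^2\ge1\}.$$

This is of order $n^{1/(1+2\alpha+2\delta)}$ in the mildly ill-posed case and $(\log n)^{1/\beta}$ in the severely ill-posed case. The diagonal rate for a truth of smoothness $\gamma>0$ is $\xi_n(\gamma)=N_n^{-\min(\gamma,\delta)}$. Writing $\mathbb E_{u_0}$ for expectation under (1) with $u=u_0$, we call $\phi$

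- *consistent* if $\mathbb E_{u_0}\mu_n^y\{\|u-u_0\|>\epsilon\}\to0$ for all $u_0\in\mathcal H_1$ and $\epsilon>0$;
- *$\gamma$-optimal* if $\mathbb E_{u_0}\mu_n^y\{\|u-u_0\|>M_n\xi_n(\gamma)\}\to0$ for all $u_0\in H_\phi^\gamma$ and $M_n\to\infty$;
- *good* if it is consistent and $\gamma$-optimal for every $\gamma>0$.

**Example 2.1.** In a mildly ill-posed model, permute $e$ cyclically on long blocks: $\phi_1=e_1$ and, for $j\ge1$,

$$\phi_k=e_{k+1}\quad(j!<k<(j+1)!),\qquad\phi_{(j+1)!}=e_{j!+1}.$$

The model is still diagonal, and the singular value attached to $\phi_k$ is at least $\rho_{k+1}\asymp\rho_k$. In each coordinate, the bias and the posterior variance are at most a constant times those for $e$. Hence $\phi$ is good. Nevertheless, we shall see that $R_v\phi$ is inconsistent for generic $v$.

We now recall what is known outside the diagonal case. Agapiou, Larsson and Stuart [2] assume norm equivalences between the operators of the model. Mathé [13] and Gugushvili, van der Vaart and Yan [7] assume link conditions such as $\|Gx\|\asymp\|x\|_{-\alpha,\phi}$. Agapiou and Mathé [3] instead compare the prior covariance with a power of $G^TG$. Ray [14] constructs tests when each $\phi_k$ involves finitely many $e_l$, and Knapik and Salomond [8] use a modulus of continuity. In [11], Ray's hypothesis is weakened, and Gaussian priors are treated through their equivalence with the diagonal prior; see also [10].

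Several of these papers cover rescaled or non-Gaussian priors, which we do not consider. Their conditions on the basis are sufficient conditions, and we know of no converse. On the negative side, Seidman [15] showed that least squares on badly placed subspaces can diverge. The use of Baire category to exhibit inconsistency goes back to Freedman [6].

For two bases $\phi,\psi$, with projections $P_k^\phi,P_k^\psi$ onto the spans of their first $k$ vectors, define angles in $[0,\pi/2]$ by

$$\sin\theta(\phi,\psi)=\lim_{M\to\infty}\ \sup_k\|(I-P^\psi_{Mk})P^\phi_k\|,\qquad\Theta(\phi,\psi)=\max\{\theta(\phi,\psi),\theta(\psi,\phi)\}.$$

The supremum is nonincreasing in the integer $M$. Thus $\Theta(\phi,e)<\pi/2$ if and only if there are $M$ and $\kappa>0$ such that, for all $k$,

$$\|Q_{Mk}x\|\ge\kappa\|x\|\quad(x\in V_k),\qquad\|P_{Mk}x\|\ge\kappa\|x\|\quad(x\in E_k).\tag{2}$$

Inequalities of this type come from generalized sampling [1]. In that language, (2) says that each basis has a linear stable sampling rate with respect to the other.

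The number $\arcsin\|(I-P^\psi_l)P_k^\phi\|$ is the largest spherical distance from a unit vector in the range of $P^\phi_k$ to the unit sphere of the range of $P^\psi_l$. Hence $\theta$ and $\Theta$ satisfy the triangle inequality. They are unchanged when one orthogonal operator is applied to both bases. Finally, for orthogonal $S$ we have $\|(I-P_{Mk})S^{\pm1}P_k\|\le\|(I-P_M)(S^{\pm1}-I)\|$, so

$$\sin\Theta(S\phi,\phi)\le\|S-I\|_{\rm ess},\tag{3}$$

where $\|\cdot\|_{\rm ess}$ is the distance to the compact operators. In particular, $\Theta(R_v\phi,e)=\Theta(\phi,e)$ for every $v$.

### 2.3. Reflection theorem

We need one condition on the singular values. It holds in both the mildly and the severely ill-posed case, and is in force from now on.

**Assumption 2.2.** $\sup_k\rho_{Mk}/\rho_k\to0$ as $M\to\infty$.

**Theorem 2.3** (Reflection theorem). *Let $\phi=Te$ with $T$ orthogonal. The following are equivalent.*

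*(i) $\Theta(\phi,e)<\pi/2$.*

*(ii) $R_v\phi$ is good for every $v\neq0$.*

*(iii) The set of $v$ for which $R_v\phi$ is consistent, or is $\gamma$-optimal for some $\gamma\in(0,\delta]$, is not meagre in $\mathcal H_1$.*

*(iv) $S\phi$ is good for all orthogonal $S$ in some norm neighbourhood of $I$.*

*(v) Both $Te$ and $T^{-1}e$ are good.*

*If these hold, then for every $\gamma>0$,*

$$\sup_{\|u_0\|_{\gamma,\phi}\le1}\mathbb E_{u_0}\int\|u-u_0\|^2\,d\mu_n^y(u)\asymp\xi_n(\gamma)^2 .\tag{4}$$

*The lower bound in (4) holds for every basis.*

**Remark 2.4.** Condition (i) involves neither $\rho$, $\delta$ nor $\gamma$. So consistency under all reflections in one model implies the rates in every model with the same ordered singular basis that satisfies Assumption 2.2. The theorem describes the norm interior of the set of good bases, and not the whole set, as Example 2.1 will show.

*Proof of Theorem 2.3.* We first normalize the operators. The index $n$ is usually suppressed, and "bounded" means bounded uniformly in $n$. With $N=N_n$, put

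$$\tau=\max\{\lambda_{N+1}^2,\,(n\rho_N^2)^{-1}\},\qquad C=\tau^{-1}\mathcal C_\phi,\qquad D=n\tau\,G^TG .$$

The definition of $N$ gives $\tau\le\min\{\lambda_N^2,(n\rho_{N+1}^2)^{-1}\}$. Hence $\tau\asymp N^{-2s}$ and $n\tau\to\infty$, and the eigenvalues $c_k,d_k$ of $C,D$ satisfy

$$c_k,d_k\ge1\quad(k\le N),\qquad c_k,d_k\le1\quad(k>N),\qquad c_k\asymp(N/k)^{2s}.\tag{5}$$

Let $\eta(M)=\sup_k\max\{\lambda_{Mk}^2/\lambda_k^2,\ \rho_{Mk}^2/\rho_k^2\}$, which tends to $0$. If $\eta(M)\le\frac12$, then $N_{2n}<M(N_n+1)$. Thus

$$N_{2n}\lesssim N_n.\tag{6}$$

With $X=D^{1/2}C^{1/2}$, define

$$\begin{aligned}B&=(I+CD)^{-1},&\Sigma&=BC=C^{1/2}(I+X^TX)^{-1}C^{1/2},\\ W&=I-B=\Sigma D=C\Xi,&\Xi&=DB=D^{1/2}(I+XX^T)^{-1}D^{1/2}.\end{aligned}$$

Write $|x|_C=\|C^{-1/2}x\|$ (possibly infinite), $|x|_D=\|D^{1/2}x\|$ and $[x]=\|\Xi^{1/2}x\|$. We have $\Sigma D\Sigma\le\Sigma\le C$, and therefore

$$\|Wx\|\le\|\Sigma\|^{1/2}|x|_D.\tag{7}$$

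If $x=C^{1/2}f$, then $|x|_C^2+|x|_D^2=\langle f,(I+X^TX)f\rangle$. Together with the Cauchy–Schwarz inequality, this gives

$$\|\Sigma\|^{-1}=\inf_{\|x\|=1}(|x|_C^2+|x|_D^2),\qquad\langle x,\Sigma x\rangle\ge(|x|_C^2+|x|_D^2)^{-1}\quad(\|x\|=1).\tag{8}$$

The same substitution solves the Tikhonov problem:

$$[z]^2=\min_{m+r=z}(|m|_C^2+|r|_D^2),\quad\text{attained at }m=Wz,\ r=Bz.\tag{9}$$

In particular, $[z]\le\min\{|z|_C,|z|_D\}$.

**Claim 2.5.** *The expectation in (4) is comparable to $\|Bu_0\|^2+\tau\operatorname{tr}\Sigma$. If $\phi$ is consistent, then $B$ is bounded. If $\phi$ is $\gamma$-optimal with $\gamma\le\delta$, then $\|BP_k\|\lesssim(k/N)^\gamma$ uniformly in $k$ and $n$.*

*Proof.* The posterior is Gaussian with mean $n\tau\Sigma G^Ty$ and covariance $\tau\Sigma$ [9, Proposition 3.1]. Draw $y$ under $u_0$ and then $u$ from $\mu_n^y$. Then

$$u-u_0\sim N\big(-Bu_0,\ \tau(\Sigma+\Sigma D\Sigma)\big),$$

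which proves the first assertion. By symmetry, $\|u-u_0\|\ge\|Bu_0\|$ with probability at least $\frac12$. So consistency forces $Bu_0\to0$ for each $u_0\in\mathcal H_1$, and $\gamma$-optimality forces $N^\gamma Bu_0$ to be bounded for each $u_0\in H^\gamma_\phi$. Apply the uniform boundedness principle. $\square$

**Claim 2.6.** *Under (i), $\phi$ is good and (4) holds. The lower bound in (4) needs no hypothesis on $\phi$.*

*Proof.* Take $M,\kappa$ from (2) and let $k=\lfloor N/M\rfloor$. By (5), $\|(I-P_k)x\|\lesssim|x|_C$, and

$$\kappa\|P_kx\|\le\|Q_NP_kx\|\le|x|_D+\|(I-P_k)x\|.$$

So $\Sigma$ is bounded, by (8).

By duality, the second inequality in (2) provides, for each $x$, an $m\in V_{MN}$ with $Q_Nm=Q_Nx$ and $\|m\|\le\|x\|/\kappa$. Then

$$Wx=m-\Sigma C^{-1}m+\Sigma D(x-m).$$

By (5), $C^{-1}$ is bounded on $V_{MN}$ and $D$ is bounded on $E_N^\perp$. Hence $W$ and $B$ are bounded. Since $Bu_0=\Sigma C^{-1}P_Nu_0+B(I-P_N)u_0$, we obtain

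$$\|Bu_0\|^2\lesssim\sum_k\min\{1,(k/N)^{4s}\}\langle u_0,\phi_k\rangle^2 .$$

This tends to zero for every $u_0$, and is $O(\xi_n(\gamma)^2\|u_0\|^2_{\gamma,\phi})$. Also $\tau\operatorname{tr}\Sigma\le\tau\sum_k\min\{\|\Sigma\|,c_k\}\lesssim N^{-2\delta}$. Claim 2.5 and Markov's inequality give the upper bound in (4) and show that $\phi$ is good.

For any basis, the space $Y=V_{3N}\cap V_N^\perp\cap E_N^\perp$ has dimension at least $N$. Its unit vectors $z$ satisfy $\langle z,\Sigma z\rangle\gtrsim1$ by (5) and (8), so $\tau\operatorname{tr}\Sigma\gtrsim N^{-2\delta}$. Moreover, $W=C^{1/2}(I+X^TX)^{-1}X^TD^{1/2}$ gives

$$\langle z,Wz\rangle\le\tfrac12\|C^{1/2}z\|\,|z|_D\le\tfrac12 .$$

Thus $\|Bz\|\ge\frac12$, while $\|z\|_{\gamma,\phi}\le(3N)^\gamma$. $\square$

By Claim 2.6 and (3), (i) implies (ii) and (iv). It implies (v) because $\Theta(T^{-1}e,e)=\Theta(e,Te)$. By Baire's theorem, (ii) implies (iii). For the converses, we first recover the angles from the operators.

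**Claim 2.7.** *If $B$ and $\Sigma$ are bounded, then $\theta(\phi,e)<\pi/2$. If $B$ and $\Xi$ are bounded, then $\theta(e,\phi)<\pi/2$.*

*Proof.* Fix $M$. Given $k$, take the least $n\ge n_0$ with $N_n\ge Mk$, and put $l=2MN_n$. By (6), $l\le M'k$ with $M'$ independent of $k$. By (5), the numbers $c_k^{-1},d_k^{-1},c_l,d_l$ are at most $\eta(M)$. We have the identities

$$\begin{aligned}x&=\Sigma C^{-1}x+\Sigma D(I-Q_l)x+WQ_lx&&(x\in V_k),\\ x&=\Xi D^{-1}x+\Xi C(I-P_l)x+W^TP_lx&&(x\in E_k).\end{aligned}$$

The first gives $\|x\|\le2\eta(M)\|\Sigma\|\|x\|+\|W\|\|Q_lx\|$. For large $M$ this yields the first inequality in (2), with $M'$ in place of $M$. The second identity yields the second inequality in the same way. $\square$

**Claim 2.8.** *If $\phi$ is consistent and $\gamma$-optimal for some $\gamma\in(0,\delta]$, then $\theta(\phi,e)<\pi/2$.*

*Proof.* By Claim 2.5, $B$ is bounded, so it suffices to bound $\Sigma$. For a large fixed $j$ and $k=\lfloor N/j\rfloor$ we have $\|BP_k\|\le\frac12$. From $x=Wx+BP_kx+B(I-P_k)x$ and (7), we get

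$$\|x\|\le2\|\Sigma\|^{1/2}|x|_D+K|x|_C$$

with $K$ independent of $n$. Let $L\ge2$ be an integer and $\nu=\tau_n/\tau_{Ln}$. The quantities $|x|_C^2$ and $|x|_D^2$ at level $n$ are $\nu$ and $\nu/L$ times those at level $Ln$. Hence the Cauchy–Schwarz inequality and (8) give

$$\|\Sigma_{Ln}\|\le\frac{4\nu}L\|\Sigma_n\|+K^2\nu .\tag{10}$$

Put $N'=N_{Ln}$, so that $\nu\asymp\lambda_{N+1}^2/\lambda_{N'}^2$. If $N'\le M(N+1)$, this ratio is $O(M^{2s})$. Otherwise, by the definitions of $N$ and $N'$, it is at most $L\rho_{N'}^2/\rho_{N+1}^2\le L\eta(M)$. Choosing first $M$ and then $L$ large, we get $\nu\le L/8$ for all $n$.

By (10), $\Sigma$ is bounded along $n=L^in_0$. Since the posterior covariance $\tau_n\Sigma_n$ decreases with $n$, (6) extends the bound to all $n$. $\square$

Since $\theta(T^{-1}e,e)=\theta(e,Te)$, Claim 2.8 shows that (v) implies (i).

We come to the main implication, from (iii) to (i). The bias operator of $R_v\phi$ is $R_vB^vR_v$, where

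$$B^v=(I+CR_vDR_v)^{-1}.$$

As in (9), the pair $(m,r)=(z-B^vz,B^vz)$ minimizes

$$|m|_C^2+|R_vr|_D^2\quad\text{subject to }m+r=z.\tag{11}$$

For $j\in\mathbb N$, let $\mathcal F_j$ be the set of $v\ne0$ with $\|B^v\|\le j$ for all $n$. Let $\mathcal F_j'$ be the set of $v\ne0$ such that, for all $n$,

$$\|B^vP_k\|\le\tfrac12\quad(k\le N/j),\qquad\|B^vP_k\|\le j(k/N)^\delta\quad(k\ge N).\tag{12}$$

These sets are closed in $\mathcal H_1\setminus\{0\}$ and invariant under scaling. By Claim 2.5 they cover the set in (iii), so one of them has an interior point. It therefore contains a ball

$$U=\{v:\|v-v_0\|\le3\epsilon\},$$

where $0<\epsilon<\frac16$ and $v_0$ is a unit vector in some $V_k$. Both $|v_0|_C$ and $\|C^{-1}v_0\|$ tend to zero, and $\frac12\le\|v\|\le\frac32$ on $U$. The second inequality in (12) holds on $U$ in either case. We now test these bounds on normals $v\in U$ that depend on $n$.

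**Claim 2.9.** *$\Sigma$ is bounded.*

*Proof.* We first find, for large $n$, unit vectors $z=z_n$ with

$$[z]\gtrsim1,\qquad\|B^vz\|\le j\quad(v\in U).\tag{13}$$

If $U\subset\mathcal F_j$, take $z\in E_N\cap V_{N-1}^\perp$. Then $1=\langle z,Wz+Bz\rangle\le c_N^{1/2}|Wz|_C+|Bz|_D\lesssim[z]$.

If $U\subset\mathcal F'_j$, put $k=\lfloor N/j\rfloor$ and choose a unit vector $z\in V_k$ such that $m=z-B^{v_0}z$ is orthogonal to $V_{k-1}$. By (12), the second part of (13) holds and $\|m\|\ge\frac12$. Hence $|m|_C\gtrsim1$. In (11) with $v=v_0$, compare the minimizer with the decomposition

$$z=\big(Wz+2\langle v_0,Bz\rangle v_0\big)+R_{v_0}Bz .$$

This gives $|m|_C\le2[z]+2\|Bz\|\,|v_0|_C$. Here $\|Bz\|\le1+c_1^{1/2}[z]$, and $c_1^{1/2}|v_0|_C$ does not depend on $n$. So $1\lesssim[z]+o(1)$, which proves (13).

Suppose now that $\|\Sigma\|\to\infty$ along a subsequence. By (8), there are unit vectors $x$ with $|x|_C+|x|_D\to0$. Put

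$$t=\min\{\epsilon,1/(8j)\},\qquad w=v_0+\epsilon x,\qquad v=w+tz\in U,$$

choosing the sign of $x$ so that $\langle v,x\rangle\ge\epsilon$. Then $|w|_C\to0$, and $R_vx=x-av$ with $a\ge8\epsilon/9$. In the decomposition

$$z=\frac1t\Big(\frac xa-w\Big)-\frac{R_vx}{ta},$$

the cost (11) tends to zero. Hence $b=B^vz$ satisfies $|z-b|_C+|R_vb|_D\to0$.

Write $R_vb=b-pv$, where $|p|\le4\|b\|\le4j$. Then

$$(1-pt)z=(z-b)+pw+R_vb .$$

By (9), $[(1-pt)z]\to0$. Since $|pt|\le\frac12$, this contradicts (13). $\square$

**Claim 2.10.** *$B$ and $\Xi$ are bounded.*

*Proof.* We first compute $b=B^vz$ for arbitrary $v\neq0$ and $z$. Put $p=2\langle v,b\rangle/\|v\|^2$ and $q=2\langle v,DR_vb\rangle/\|v\|^2$. The equation for $b$ reads $(I+CD)b=z+pCDv+qCv$. Thus

$$b=Bz+pWv+q\Sigma v,\qquad DR_vb=\Xi z-p\Xi v+qW^Tv .\tag{14}$$

Take inner products with $v$. With $\sigma=\langle v,\Sigma v\rangle$ and $\omega=\langle v,Wv\rangle-\frac12\|v\|^2$, we get

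$$\omega p+\sigma q=-\langle v,Bz\rangle,\qquad[v]^2p=\langle v,\Xi z\rangle+\omega q .\tag{15}$$

Suppose the claim is false. Along a subsequence there are then vectors $g=g_n$ with

$$\|g\|\to0,\qquad\|Wg\|+[g]=1 .$$

Put $f=Wg$. Since $n\tau\to\infty$ and $G$ is injective, a bounded sequence $r_n$ with $|r_n|_D$ bounded tends weakly to zero. This applies to $Bg$, so $f\to0$ weakly. By Claim 2.9 and $\Sigma D\Sigma\le\Sigma$, it also applies to $\Sigma v_0$, whence $\|\Sigma v_0\|^2\le\|\Sigma\|\langle v_0,\Sigma v_0\rangle\to0$. Moreover, $Wv_0=v_0-\Sigma C^{-1}v_0$ is bounded.

Fix an integer $L\ge1$ and a number $t>0$. The estimates below hold for $n$ large depending on $L$ and $t$, with constants independent of $L$ and $t$. By counting dimensions, choose unit vectors

$$x\in V_{N+3},\qquad z\in V_{3LN}\cap V_{LN}^\perp,$$

both orthogonal to $E_N$, $f$ and $\Sigma f$. Choose the sign of $x$ so that $\langle\Sigma x,\Sigma z\rangle\ge0$. Put

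$$h=\epsilon(z+L^{-s}x),\qquad v=v_0+h+tg\in U .$$

We collect the estimates needed in (15). Since $z,h\perp E_N$, we have $[z],[h]\le1$, and $Bz$ and $Wh$ are bounded by (7). Also $Bz\to0$ weakly. By (5) and (8), $\|C^{1/2}z\|\lesssim L^{-s}$ and $\|\Sigma x\|\gtrsim1$. Therefore

$$\|\Sigma v-\Sigma h\|\to0,\qquad\|\Sigma h\|\gtrsim L^{-s},\qquad\sigma\lesssim L^{-2s}.\tag{16}$$

Next, $\langle v,f\rangle=\langle v_0+tg,f\rangle\to0$, and $|\langle z,Wz\rangle|\le\|C^{1/2}z\|\,[z]\lesssim L^{-s}$. Hence

$$|\omega|\lesssim1,\qquad\langle v,Bz\rangle=\langle h,Bz\rangle+o(1)=\epsilon+O(L^{-s}).\tag{17}$$

Now we use that $v\in U$. By (12), $|p|\le4\|b\|\lesssim L^\delta$, so (14) gives

$$\|tpf+q\Sigma v\|\lesssim L^\delta.\tag{18}$$

Take the component along $\Sigma h$, which is orthogonal to $f$. By (16), $|q|\lesssim L^{\delta+s}$, and so $|\sigma q|\lesssim L^{\delta-s}=L^{-1/2}$. By (17) and the first equation in (15), we can fix $L$, independently of $t$, so that $|\omega p|\ge\epsilon/2$. Thus $|p|\gtrsim1$.

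From here on, constants may depend on $L$. Then $q$ is bounded, and (18) gives $t\|f\|\lesssim1$. The second equation in (15) gives $[v]^2\lesssim[v]+1$, so $t[g]\le[v]+[v_0]+[h]\lesssim1$. Adding the two bounds,

$$t=t(\|f\|+[g])\lesssim1,$$

with a constant independent of $t$. Since $t$ was arbitrary, this is a contradiction. $\square$

Claims 2.7, 2.9 and 2.10 show that (iii) implies (i). Finally, assume (iv) and fix $w\ne0$. For $v$ near $w$, the operator $R_vR_w$ is near $I$. So $R_w\phi$ satisfies (iii), and hence (i). By (3), $\phi$ satisfies (i). This proves Theorem 2.3. $\square$

**Remark 2.11.** For $\gamma=\delta$, the rate (4) is minimax among all estimators. Indeed, take orthonormal $z_1,\dots,z_N$ in the space $Y$ of Claim 2.6. For small $c>0$, the points $c\sqrt\tau\sum_i\pm z_i$ lie in the unit ball of $H_\phi^\delta$. Since $n\tau\|Gz_i\|^2\le1$, the Kullback–Leibler divergence between neighbouring points is at most $2c^2$. Assouad's lemma bounds the squared risk below by a multiple of $N\tau\asymp N^{-2\delta}$.

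## 3. Examples: groups of bases

The operators $T$ with $\Theta(Te,e)<\pi/2$ include a neighbourhood of $I$ in the connected orthogonal group. They therefore generate the whole orthogonal group, and a group of good bases has to be smaller. Put

$$\mathcal Q=\{T\text{ orthogonal}:\Theta(Te,e)=0\}.$$

This is the analogue, on a logarithmic scale of indices, of the quasi-banded condition of [12]. Call an operator a *phase shift* if it rotates each plane $\operatorname{span}\{e_{2k-1},e_{2k}\}$ through an angle that may depend on $k$.

**Theorem 3.1.** *The set $\mathcal Q$ is a norm closed group containing all phase shifts and reflections, and $Te$ is good for every $T\in\mathcal Q$. Conversely, let $\Gamma$ be a group of orthogonal operators containing the phase shifts. Then $\Gamma\subset\mathcal Q$ under either of the following conditions.*

*(a) $Te$ is good for every $T\in\Gamma$.*

*(b) $\Gamma$ contains the reflections, and $Te$ is consistent for every $T\in\Gamma$.*

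*In particular, every group of orthogonal operators strictly containing $\mathcal Q$ produces an inconsistent basis.*

*Proof.* Write $\theta(T)=\theta(Te,e)$. Then $\Theta(Te,e)=\max\{\theta(T),\theta(T^{-1})\}$, the function $\sin\theta(T)$ is Lipschitz in norm, and $\theta(ST)\le\theta(S)+\theta(T)$. So $\mathcal Q$ is a closed group. It contains the reflections by (3), and the phase shifts because they map $E_k$ into $E_{2k}$. Its bases are good by Theorem 2.3.

For the converse we show that a nonzero angle can be doubled. The idea is that of amplitude amplification [5].

**Claim 3.2.** *For every orthogonal $T$ there is a phase shift $F$ with $\sin\theta(T^{-1}FT)\ge\sin2\theta(T)$.*

*Proof.* We may assume that $a=\sin\theta(T)>0$. Choose integers $k_i$ and unit vectors $x_i\in E_{k_i}$ such that, with $l_i=2i^2k_i$,

$$w_i=(I-Q_{l_i})Tx_i\quad\text{satisfies}\quad\|w_i\|\to a .$$

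Necessarily $k_i\to\infty$. By the definition of $a$,

$$\limsup_i\|(I-Q_{l_i})TQ_{ik_i}\|\le a .\tag{19}$$

Let $x$ be a weak limit point of $(x_i)$. Applying (19) to $x_i-Q_{k_i}x$ gives $a\le a(1-\|x\|^2)^{1/2}$. So $x_i\to0$ weakly.

Along a subsequence we can therefore find disjoint intervals $(m_i,m_i']$ with even endpoints such that $m_i<l_i<m_i'$ and

$$\|Q_{m_i}Tx_i\|+\|(I-Q_{m_i'})Tx_i\|\to0 .$$

Let $Fe_k=-e_k$ if $k$ lies in one of the intervals $(l_i,m_i']$, and $Fe_k=e_k$ otherwise. This is a phase shift, and $T^{-1}FTx_i=x_i-2T^{-1}w_i+o(1)$. Taking adjoints in (19) gives $\|Q_{ik_i}T^{-1}w_i\|\le a^2+o(1)$. Hence

$$\|(I-Q_{ik_i})T^{-1}FTx_i\|^2\ge4(a^2-a^4)-o(1)=\sin^22\theta(T)-o(1).\qquad\square$$

Under (a), every basis $Te$ with $T\in\Gamma$ satisfies (v) of Theorem 2.3. Under (b), it satisfies (iii). In both cases the set $J=\{\theta(T):T\in\Gamma\}$ omits $\pi/2$.

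Any phase shift $F$ is joined to $I$ by a norm continuous path $F_t$ of phase shifts, and $T^{-1}F_tT\in\Gamma$ for $T\in\Gamma$. By Claim 3.2 and the intermediate value theorem,

$$\vartheta\in J\quad\Longrightarrow\quad[0,\min\{2\vartheta,\pi-2\vartheta\}]\subset J .$$

If $J$ had a positive element, it would contain $\pi/2^m$ for some $m\ge2$, and then successively $\pi/2^{m-1},\dots,\pi/2$. So $J=\{0\}$. As $\Gamma$ is closed under inverses, $\Gamma\subset\mathcal Q$. $\square$

We now turn to specific bases, beginning with reflections. In [11], the basis $R_ve$ is treated for $v$ in the Cameron–Martin space of the diagonal prior, under a further summability condition. By Theorem 3.1, no condition on $v$ is needed. More generally, by (3), $Te$ is good whenever $T-I$ is compact.

Example 2.1 behaves differently. There $e_{j!+1}$ is orthogonal to $V_{(j+1)!-1}$, so $\theta(e,\phi)=\pi/2$. Although $\phi$ is good, for all $v$ outside a meagre set the basis $R_v\phi$ is inconsistent and is not $\gamma$-optimal for any $\gamma\le\delta$. In particular, the consistency of Gaussian priors for all injective $G$, stated without proof in the introduction of [10], cannot hold at every truth.

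Next, suppose that $H_\phi^r=H_e^r$ with equivalent norms for a single $r>0$, however small. For $x\in V_k$,

$$\|(I-Q_{Mk})x\|\le(Mk)^{-r}\|x\|_{r,e}\lesssim M^{-r}\|x\|,$$

and the same holds with the bases exchanged. So $\Theta(\phi,e)=0$. The equivalence of measures used in [11] implies this hypothesis with $r=s$, and the link condition $\|Gx\|\asymp\|x\|_{-\alpha,\phi}$ implies it with $r=\alpha$. Both classes thus lie at angle zero.

For the Haar and trigonometric bases of the circle, ordered by scale and by frequency, the hypothesis is classical for $r<\frac12$. Hence the Haar basis is good for every $\delta>0$ and every periodic convolution whose singular values decrease with frequency and satisfy Assumption 2.2. This includes the backward heat equation. The link condition above fails here as soon as $\alpha>\frac32$, since the first Fourier coefficient of a Haar function already gives $\|G\phi_k\|\gtrsim k^{-3/2}$.

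Polynomials lie at the other extreme, as is familiar in sampling theory. Let $\phi$ be the Legendre basis of $L^2(-1,1)$, and suppose that the functions $e_k$ are uniformly bounded, as for the Volterra operator. Define $p\in V_{2k}$ by

$$p(\cos t)=\Big(\frac{\sin(kt/2)}{\sin(t/2)}\Big)^4 .$$

Then $\|p\|_{L^1}\lesssim k^2$ and $\|p\|^2\gtrsim k^6$, so $\|Q_{2Mk}p\|^2\lesssim(M/k)\|p\|^2$. Thus $\theta(\phi,e)=\pi/2$. By Claim 2.8, the Legendre basis is not good for any $\delta$. By Theorem 2.3, its generic mirror image is inconsistent.

Finally, consider $T=\exp A$ with $A$ bounded and skew-symmetric, which is treated in [11] under a weighted trace class condition. Write $A=A_0+K$ with $K$ compact, $A_0$ skew-symmetric and $\|A_0\|$ arbitrarily close to $\|A\|_{\rm ess}$. Then $\exp A-\exp A_0$ is compact. For a unit vector $x$, the curves $t\mapsto\exp(\pm tA_0)x$, $0\le t\le1$, have length at most $\|A_0\|$. Consequently

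$$\Theta\big((\exp A)e,\,e\big)\le\|A\|_{\rm ess},$$

and $(\exp A)e$ is good whenever $\|A\|_{\rm ess}<\pi/2$.

The constant is sharp. Let $A$ generate the rotation through $\pi/2$ in each plane $\operatorname{span}\{e_{j!},e_{(j+1)!}\}$, $j=2,4,\dots$, and vanish on their complement. Then $\|A\|=\pi/2$ and $\theta(\exp A)=\pi/2$, so $(\exp A)e$ is not good, by Claim 2.8.
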